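\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\amax}{\alpha_{\max}}

\title{A short proof of the oracle inequality for\\
data driven trimming in classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agull\'o Antol\'in, del Barrio and Loubes proposed a penalized rule that
chooses both a class of classifiers and a proportion of data to discard, and
stated an oracle inequality for it. We give a short proof of this inequality
from Hoeffding's inequality and Sauer's lemma. One random variable controls all
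trimming levels and all classes at once, and its mean is bounded by drawing the
sample from a square table of independent observations. The penalty is exactly
the original one. The resulting bound is smaller, and it also holds for the
fitted classifier.
\end{abstract}

\section{Introduction}

Let $\xi_i=(Y_i,X_i)$, $i=1,\dots,n$, be independent observations with common
law $P$ on $\{0,1\}\times\mathbb{R}^p$, and let $P_n$ be their empirical
measure. For a classifier, that is, a measurable map
$g:\mathbb{R}^p\to\{0,1\}$, write $A_g=\{(y,x):g(x)\neq y\}$. The true and
empirical errors of $g$ are $R(g)=P(A_g)$ and $R_n(g)=P_n(A_g)$.

If part of the data is unreliable, one may prefer to judge $g$ after a
proportion $\alpha$ of the mass has been removed. Agull\'o Antol\'in, del Barrio
and Loubes \cite{ABL} select $\alpha$, together with a Vapnik--Chervonenkis (VC)
class, by penalization. Their main result, \cite[Theorem 3.2]{ABL}, is an oracle
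inequality for this choice. Their argument computes the trimmed error by
conditioning on the label and optimizing over the label frequencies. It then
places $\alpha$ on a grid, applies McDiarmid's inequality twice, quotes a VC
bound for an expected supremum, and interpolates between grid points. As
printed, it does not quite reach the stated constants: the quoted VC bound is
twice the term of the penalty that is meant to cancel it. The subject is also
treated in the thesis \cite{A}, whose proofs we have not been able to compare.
We know of no other proof.

In this paper we prove the theorem, with its original penalty, in two steps.
First, the map $r\mapsto(r-\alpha)_+$ is nondecreasing and $1$-Lipschitz for
every $\alpha$. Hence a single untrimmed deviation $\Delta$ controls all
trimming levels, and no grid is needed. Second, we generate the sample by
picking one entry at random in each row of an $n\times n$ table of independent
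observations. Given the table, the picks are independent and each class has
finitely many labelings, so one union bound controls $E(\Delta)$. Passing from
the table back to $P$ costs $1/n$.

The tools of the second step have a long history. Auxiliary samples go back to
Vapnik and Chervonenkis \cite{VC}. A pooled sample of size $n^2$ was used by
Devroye \cite{D} to recover Hoeffding's exponent in the VC inequality. The
arrangement in rows that are randomized separately, followed by integration over
the unobserved entries, appears in Catoni \cite[Sections 2 and 4]{C}. Our
Lemma~\ref{l:table} is an elementary combination of these ideas, and we prove it
in full. The passage from a deviation bound to an oracle inequality is the usual
one in model selection, see \cite{BBL} or \cite{M}. What we add is the removal
of the trimming level from the probabilistic part of the proof, and the
observation that the square table fits the penalty of \cite{ABL}. No result of
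\cite{ABL} is assumed.

Section~\ref{s:trim} introduces the trimmed errors and compares them with the
ordinary ones. Section~\ref{s:select} states the oracle inequalities and applies
them to linear classifiers. Section~\ref{s:concl} contains some closing remarks.
All proofs are in the Appendix.

\section{Classification errors after trimming}\label{s:trim}

We use the definitions of \cite{ABL}, and write $u_+=\max(u,0)$.

\begin{definition}
For $\alpha\in[0,1)$ and a probability $\mu$, let $\mathcal{R}_\alpha(\mu)$ be
the set of probabilities $Q\ll\mu$ such that $dQ/d\mu\le1/(1-\alpha)$,
$\mu$-a.s. The \emph{trimmed error} and the \emph{empirical trimmed error} of a
classifier $g$ are
\[
R_\alpha(g)=\inf_{Q\in\mathcal{R}_\alpha(P)}Q(A_g),\qquad
R_{n,\alpha}(g)=\inf_{Q\in\mathcal{R}_\alpha(P_n)}Q(A_g).
\]
For a nonempty class $\G$ of classifiers, $R(\G)$, $R_\alpha(\G)$ and
$R_{n,\alpha}(\G)$ are the infima of the corresponding errors over $g\in\G$.
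\end{definition}

Both errors have a closed form. This is Proposition 2.1 and Corollary 2.3 of
\cite{ABL}, for which we give a direct proof.

\begin{proposition}\label{p:formula}
For every classifier $g$ and every $\alpha\in[0,1)$,
\[
R_\alpha(g)=\frac{(R(g)-\alpha)_+}{1-\alpha},\qquad
R_{n,\alpha}(g)=\frac{(R_n(g)-\alpha)_+}{1-\alpha}.
\]
\end{proposition}

In particular $R_\alpha(\G)=(R(\G)-\alpha)_+/(1-\alpha)$. The infimum
$R_{n,\alpha}(\G)$ is attained, because $R_n$ takes finitely many values. The
next result compares the two trimmed errors in both directions.

\begin{proposition}\label{p:compare}
For every classifier $g$ and every $\alpha\in[0,1)$,
\begin{align}
R_\alpha(g)&\le R_{n,\alpha}(g)+\frac{(R(g)-R_n(g))_+}{1-\alpha},
\label{e:path}\\
E(R_{n,\alpha}(g))&\le R_\alpha(g)+\frac{\sqrt{R(g)}}{2\sqrt n\,(1-\alpha)}.
\label{e:bias}
\end{align}
\end{proposition}

Inequality \eqref{e:path} holds for every sample, so it can be applied at a
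level $\alpha$ chosen from the data.

\section{Selection of trimming levels and models}\label{s:select}

\subsection{Main Result}

Fix $\amax\in(0,1)$. As is implicit in \cite{ABL}, the selected parameters and
the suprema over classes of classifiers are taken to be measurable. We begin
with the case of a single classifier. The following bound implies
\cite[Theorem 3.1]{ABL}.

\begin{theorem}\label{t:one}
Let $g$ be a classifier, let
$\pen(\alpha)=\frac1{1-\alpha}\sqrt{\frac{\ln n}{2n}}$, and let $\hat\alpha$
minimize $R_{n,\alpha}(g)+\pen(\alpha)$ over $[0,\amax]$. Then
\[
E(R_{\hat\alpha}(g))\le\min_{\alpha\in[0,\amax]}
\left(R_\alpha(g)+\pen(\alpha)+\frac{\sqrt{R(g)}}{2\sqrt n\,(1-\alpha)}\right)
+\frac1{2\sqrt n\,(1-\amax)}.
\]
\end{theorem}

In the main theorem the class is selected as well.

\begin{theorem}\label{t:main}
Let $\{\G_m\}_{m\in\M}$, with $\emptyset\ne\M\subseteq\mathbb{N}$, be nonempty
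classes of classifiers with finite VC dimensions $V_m$. Let $x_m\ge0$ satisfy
$\sum_me^{-x_m}\le\Sigma<\infty$, and set
\begin{equation}\label{e:pen}
\pen(\alpha,\G_m)=\frac{c_m}{1-\alpha},\qquad
c_m=\sqrt{\frac{\ln n+x_m}{2n}}+\sqrt{\frac{V_m\ln(n+1)+\ln2}{n}}.
\end{equation}
Let $(\hat\alpha,\hat m)$ minimize $R_{n,\alpha}(\G_m)+\pen(\alpha,\G_m)$ over
$[0,\amax]\times\M$. Then, for every $n\ge1$,
\begin{align}
E(R_{\hat\alpha}(\G_{\hat m}))\le{}&
\min_{(\alpha,m)\in[0,\amax]\times\M}
\left(R_\alpha(\G_m)+\pen(\alpha,\G_m)
+\frac{\sqrt{R(\G_m)}}{2\sqrt n\,(1-\alpha)}\right)\notag\\
&+\frac{\Sigma}{8n(1-\amax)}\sqrt{\frac{\pi}{2n}}+\frac1{n(1-\amax)}.
\label{e:main}
\end{align}
The same bound holds for $E(R_{\hat\alpha}(\hat g))$, where $\hat g$ is any
measurably chosen minimizer of $R_{n,\hat\alpha}$ over $\G_{\hat m}$.
\end{theorem}

Both minima over $(\alpha,m)$ are attained, since the expressions are continuous
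in $\alpha$ and are at least $c_m$, which tends to infinity when $\M$ is
infinite.

The hypotheses, the penalty and the selection rule are those of
\cite[Theorem 3.2]{ABL}. The conclusion stated there is
\begin{align*}
E(R_{\hat\alpha}(\G_{\hat m}))\le{}&
\min_{(\alpha,m)}\left(R_\alpha(\G_m)+\pen(\alpha,\G_m)
+\frac{\sqrt{R(\G_m)}}{\sqrt{2n}\,(1-\alpha)}\right)\\
&+\frac{1+\Sigma}{2(1-\amax)}\sqrt{\frac\pi{2n}}+\frac1{n(1-\amax)^2}.
\end{align*}
It follows from \eqref{e:main} term by term, because $2\sqrt n\ge\sqrt{2n}$,
$\Sigma/(8n)\le(1+\Sigma)/2$ and $1-\amax\le1$.

\subsection{Example}

Following \cite{ABL}, take $\M=\{1,\dots,p\}$ and let $\G_m$ consist of the
indicators of the sets $\{x:a^Tx^{(m)}+b\ge0\}$, where $a\in\mathbb{R}^m$,
$b\in\mathbb{R}$, and $x^{(m)}$ lists the first $m$ coordinates of $x$. Here
$V_m=m+1$. With $x_m=\ln p$ and $\Sigma=1$ we have
\[
c_m=\sqrt{\frac{\ln(np)}{2n}}+\sqrt{\frac{(m+1)\ln(n+1)+\ln2}{n}}.
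\]
Since $\frac18\sqrt{\pi/2}<\frac15$, the fitted linear rule satisfies
\[
E(R_{\hat\alpha}(\hat g))\le\min_{(\alpha,m)}\frac1{1-\alpha}
\left((R(\G_m)-\alpha)_++c_m+\frac12\sqrt{\frac{R(\G_m)}n}\right)
+\frac6{5n(1-\amax)}.
\]
The term outside the minimum is of order $1/n$, where \cite{ABL} has order
$1/\sqrt n$.

\section{Conclusions and perspectives}\label{s:concl}

The choice of the trimming level needs no probabilistic argument of its own.
For any penalty of the form $c_m/(1-\alpha)$ with $c_m\ge0$, inequality
\eqref{e:general} below reduces the problem to a bound on $E(\Delta)$, a
quantity in which trimming does not appear. Any other estimate of $E(\Delta)$
therefore gives an oracle inequality for trimmed classification.

The proof also shows that the penalty can be reduced. The only property of
$c_m$ that it uses is $2nc_m^2\ge V_m\ln(n^2+1)+x_m+\ln(4n)$, so
Theorem~\ref{t:main} remains true if $c_m\ge0$ is defined by equality here. The
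computational difficulty of minimizing the $0$--$1$ loss, raised in \cite{ABL},
is not addressed by our argument.

\section{Appendix}

\subsection{Technical lemmas}

We quote two classical facts.

\smallskip\noindent
\emph{Hoeffding's inequality} \cite{H}. If $U$ is the average of $n$ independent
$[0,1]$-valued random variables, not necessarily with the same law, then
$\Pr(E(U)-U\ge s)\le e^{-2ns^2}$ for all $s\ge0$.

\smallskip\noindent
\emph{Sauer's lemma} \cite{S}. A class of classifiers of VC dimension $V$ labels
any $N$ points in at most $\sum_{k=0}^V\binom Nk\le(N+1)^V$ different ways.

\smallskip
The first lemma computes the least trimmed probability of an event.

\begin{lemma}\label{l:event}
Let $\mu$ be a probability, $A$ an event with $\mu(A)=r$, and $\alpha\in[0,1)$.
Then
\[
\min_{Q\in\mathcal{R}_\alpha(\mu)}Q(A)=\frac{(r-\alpha)_+}{1-\alpha}.
\]
\end{lemma}

\noindent\textbf{Proof.}
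Every $Q\in\mathcal{R}_\alpha(\mu)$ satisfies $Q(A)\ge0$ and
\[
Q(A)=1-Q(A^c)\ge1-\frac{1-r}{1-\alpha}=\frac{r-\alpha}{1-\alpha}.
\]
If $r\le\alpha$, the first bound is attained by the density $I_{A^c}/(1-r)$. If
$r>\alpha$, the second is attained by the density
$(1-\frac\alpha rI_A)/(1-\alpha)$. In each case the density is nonnegative, has
integral one and is at most $1/(1-\alpha)$. \hfill$\Box$

\medskip
Given classes $\G_m$ and constants $c_m\ge0$, define
\begin{equation}\label{e:delta}
\Delta=\sup_{m\in\M}\ \sup_{g\in\G_m}\bigl(R(g)-R_n(g)-c_m\bigr)_+.
\end{equation}

\begin{lemma}\label{l:table}
Suppose that each $\G_m$ has finite VC dimension $V_m$, and let
$K=\sum_m(n^2+1)^{V_m}e^{-2nc_m^2}$. Then
\[
E(\Delta)\le\frac1n+\frac K2\sqrt{\frac\pi{2n}}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $T=(\xi_{ij})_{1\le i,j\le n}$ be a table of independent observations with
law $P$. Let $J_1,\dots,J_n$ be uniform on $\{1,\dots,n\}$, independent of each
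other and of $T$. Given the $J_i$, the $n$ picked entries $\xi_{iJ_i}$ and the
$n^2-n$ others are all independent with law $P$. So we may take
$\xi_i=\xi_{iJ_i}$ as the sample. Let
\[
\bar R(g)=\frac1{n^2}\sum_{i,j}I_{A_g}(\xi_{ij})
\]
be the error of $g$ on the whole table, and define $\bar\Delta$ by
\eqref{e:delta} with $\bar R$ in place of $R$.

First fix the $J_i$ and the picked entries, and let $E'$ denote integration over
the other entries. These alone contribute $(1-\frac1n)R(g)$ to $E'(\bar R(g))$,
so $R(g)\le\frac1n+E'(\bar R(g))$. Hence, for all $m$ and all $g\in\G_m$,
\[
R(g)-R_n(g)-c_m\le\frac1n+E'\bigl(\bar R(g)-R_n(g)-c_m\bigr)
\le\frac1n+E'(\bar\Delta).
\]
The last expression is nonnegative and does not depend on $m$ or $g$, so it
bounds $\Delta$. Therefore $E(\Delta)\le\frac1n+E(\bar\Delta)$.

Now fix $T$ instead. Then $R_n(g)$ is the average of the $n$ independent
variables $I_{A_g}(\xi_{iJ_i})$, and its mean is $\bar R(g)$. Both $R_n(g)$ and
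$\bar R(g)$ depend on $g$ only through the labels it assigns to the $n^2$ points
of the table. By Sauer's lemma, $\G_m$ produces at most $(n^2+1)^{V_m}$ such
labelings. Hoeffding's inequality and a union bound give, for $t\ge0$,
\[
\Pr(\bar\Delta>t\mid T)\le\sum_m(n^2+1)^{V_m}e^{-2n(c_m+t)^2}\le Ke^{-2nt^2}.
\]
Thus $E(\bar\Delta)\le K\int_0^\infty e^{-2nt^2}\,dt
=\frac K2\sqrt{\frac\pi{2n}}$. \hfill$\Box$

\subsection{Proofs}

\noindent\textbf{Proof of Proposition~\ref{p:formula}.}
Apply Lemma~\ref{l:event} to $A=A_g$, with $\mu=P$ and with $\mu=P_n$.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition~\ref{p:compare}.}
For all real $u$ and $v$ we have $(u-\alpha)_+\le(v-\alpha)_++(u-v)_+$. By
Proposition~\ref{p:formula}, the choice $u=R(g)$, $v=R_n(g)$ gives
\eqref{e:path}. Next, $R_n(g)-R(g)$ is centered with variance at most $R(g)/n$,
so
\begin{equation}\label{e:var}
E\bigl((R_n(g)-R(g))_+\bigr)=E\bigl((R(g)-R_n(g))_+\bigr)
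=\tfrac12E|R_n(g)-R(g)|\le\frac{\sqrt{R(g)}}{2\sqrt n}.
\end{equation}
Exchanging $u$ and $v$ and taking expectations now gives \eqref{e:bias}.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorems~\ref{t:one} and~\ref{t:main}.}
Consider any penalty $\pen(\alpha,\G_m)=c_m/(1-\alpha)$ with $c_m\ge0$, and let
$\hat g$ attain $R_{n,\hat\alpha}(\G_{\hat m})$. By \eqref{e:delta},
$(R(\hat g)-R_n(\hat g))_+\le c_{\hat m}+\Delta$. Fix $\alpha\in[0,\amax]$,
$m\in\M$ and $g\in\G_m$. Using \eqref{e:path} and then the minimality of
$(\hat\alpha,\hat m)$, we obtain for every sample
\begin{align*}
R_{\hat\alpha}(\G_{\hat m})\le R_{\hat\alpha}(\hat g)
&\le R_{n,\hat\alpha}(\G_{\hat m})+\pen(\hat\alpha,\G_{\hat m})
+\frac{\Delta}{1-\hat\alpha}\\
&\le R_{n,\alpha}(g)+\pen(\alpha,\G_m)+\frac{\Delta}{1-\amax}.
\end{align*}
Take expectations, apply \eqref{e:bias}, and let $R(g)$ tend to $R(\G_m)$ along
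a sequence in $\G_m$. This gives
\begin{equation}\label{e:general}
E(R_{\hat\alpha}(\G_{\hat m}))\le R_\alpha(\G_m)+\pen(\alpha,\G_m)
+\frac{\sqrt{R(\G_m)}}{2\sqrt n\,(1-\alpha)}+\frac{E(\Delta)}{1-\amax}
\end{equation}
for every $(\alpha,m)$, and the same bound for $E(R_{\hat\alpha}(\hat g))$ when
$\hat g$ is chosen measurably. It remains to bound $E(\Delta)$.

In Theorem~\ref{t:one} the only class is $\{g\}$. Then
$\Delta\le(R(g)-R_n(g))_+$, and \eqref{e:var} gives $E(\Delta)\le1/(2\sqrt n)$,
as required.

In Theorem~\ref{t:main}, squaring $c_m$ in \eqref{e:pen} and dropping the cross
term gives
\[
2nc_m^2\ge\ln n+x_m+2V_m\ln(n+1)+2\ln2\ge V_m\ln(n^2+1)+x_m+\ln(4n).
\]
So $K\le\Sigma/(4n)$ in Lemma~\ref{l:table}, and
$E(\Delta)\le\frac1n+\frac{\Sigma}{8n}\sqrt{\frac\pi{2n}}$. Substituting this
into \eqref{e:general} and minimizing over $(\alpha,m)$ proves \eqref{e:main}.
\hfill$\Box$

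\begin{thebibliography}{9}

\bibitem{A} M.~Agull\'o Antol\'in.
\emph{Trimming methods for model validation and supervised classification in the
presence of contamination}. Doctoral thesis, Universidad de Valladolid, 2018.

\bibitem{ABL} M.~Agull\'o Antol\'in, E.~del Barrio and J.-M.~Loubes.
A data driven trimming procedure for robust classification.
arXiv:1701.05065, 2017.

\bibitem{BBL} P.~L.~Bartlett, S.~Boucheron and G.~Lugosi.
Model selection and error estimation.
\emph{Machine Learning}, 48:85--113, 2002.

\bibitem{C} O.~Catoni.
Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

\bibitem{D} L.~Devroye.
Bounds for the uniform deviation of empirical measures.
\emph{J. Multivariate Anal.}, 12:72--79, 1982.

\bibitem{H} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{M} P.~Massart.
\emph{Concentration Inequalities and Model Selection}.
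Lecture Notes in Mathematics 1896, Springer, 2007.

\bibitem{S} N.~Sauer.
On the density of families of sets.
\emph{J. Combin. Theory Ser. A}, 13:145--147, 1972.

\bibitem{VC} V.~N.~Vapnik and A.~Ya.~Chervonenkis.
On the uniform convergence of relative frequencies of events to their
probabilities. \emph{Theory Probab. Appl.}, 16:264--280, 1971.

\end{thebibliography}

\end{document}
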